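# Utility Maximization with Finite Memory: A Sliding Window Can Break the Greedy Primal-Dual Algorithm, a Linear Taper Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Stolyar's Greedy Primal-Dual (GPD) algorithm maximizes a concave utility of average commodity rates in a queueing network, subject to stability. It measures the rates by exponential smoothing. We ask whether other averages work as well, in particular the plain average over the last $W$ slots, with queue lengths weighted by $1/W$.

The plain average does not work. In a deterministic network with four queues and a separable utility, it has, for all large $W$, a stable cycle that loses a fixed amount of utility. In a related network with i.i.d. modes and a fixed tie-breaking order, a fixed expected long-run loss occurs from every initial state. For the limiting dynamic system, every bounded non-increasing averaging kernel with a jump has a suboptimal periodic trajectory in some network. Without queues, these kernels are all asymptotically optimal if the utility gradient is Lipschitz.

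On the positive side, under the usual non-degeneracy condition, GPD is asymptotically optimal for every convex Lipschitz kernel and every continuously differentiable concave utility. In particular, a finite window works if its weights fall linearly to zero.

*Key words and phrases:* Queueing networks, Primal-dual algorithm, Sliding window, Convex kernel, Lyapunov functional, Limit cycle

## 1 Introduction

### 1.1 The problem

In the network model of Stolyar [10], a control $k$ produces a commodity vector $b(k)$ and gives the queue lengths $Q$ an expected drift $\overline{\Delta Q}(k)$. The goal is to maximize a concave function $H$ of the average commodity vector while keeping the queues stable. The GPD algorithm uses a small parameter $\beta$ and selects

$$k(t)\in\arg\max_k\ \nabla H(X(t))\cdot b(k)-\beta Q(t)\cdot\overline{\Delta Q}(k),\tag{1}$$

where $X(t)$ is an exponentially weighted average of past commodity vectors. The main result of [10] is that this rule is asymptotically optimal as $\beta\downarrow0$.

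The vector $X(t)$ appears to be only an estimate of the current rates, so the shape of the average looks like an implementation detail. The obvious alternative is the sliding window

$$X(t)=\frac1W\sum_{s=1}^W b(k(t-s)),\qquad \beta=1/W.$$

More generally, for a non-increasing probability density $\kappa$, one can use

$$X(t)=\sum_{s\ge1}\Big(\int_{(s-1)\beta}^{s\beta}\kappa\Big)\,b(k(t-s)).\tag{2}$$

Does the optimality of (1) depend on $\kappa$? Can it be retained with finite memory?

### 1.2 Informal description of the results

Both answers are yes. All problems considered satisfy the non-degeneracy condition of [10], which says that the queues can simultaneously be given negative drift.

**(I)** The sliding window is not asymptotically optimal (Theorem 4). In our example, one control gives each of eight users 16 units per slot and leaves the queues unchanged. The algorithm has a stable cycle that never uses this control and gives the users 14 units on average. In a version with random modes and a fixed tie-breaking order, an expected long-run loss occurs from every initial state. Neither loss vanishes as $W\to\infty$.

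**(II)** For every kernel with a jump, global attraction of the limiting dynamic system fails in some network (Theorem 2). This includes the exponential kernel truncated at any finite horizon.

**(III)** Every convex Lipschitz kernel is asymptotically optimal (Theorems 1(i) and 3). Examples are finite mixtures of exponentials, shifted power laws, and the tapered window
$$X(t)=W^{-2}\sum_{s=1}^W(2W-2s+1)\,b(k(t-s)).$$

**(IV)** If there are no queues and $\nabla H$ is Lipschitz, every bounded non-increasing kernel is asymptotically optimal (Theorems 1(ii) and 3).

### 1.3 Discussion

Rule (1) adds the index of the Gradient algorithm [1, 5, 11] to that of MaxWeight [12]. It is pointed out in [10, Section 1.3] that the success of this combination is not to be taken for granted. Results (I) and (IV) show how delicate it is. With a sliding window each ingredient still solves its own problem, but their sum does not solve the joint problem.

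The analyses known to us use exponential smoothing or averages over the whole past. Neely [8] gives convergence times for both in the absence of queues. Li and Negi [7] treat a primal-dual rule driven by empirical averages. The closest work is that of Wei and Neely [13], who obtain finite-time bounds for exponential smoothing with constraints, i.i.d. modes and a Lipschitz gradient. The proofs in [10, 13] rest on the relation $x'=v-x$ between the average $x$ and the current control $v$, or on its discrete form. No such relation holds for other kernels.

Our proof of (III) uses a Lyapunov functional of the whole past. It draws on three known ideas:

- the gap function of best-response dynamics [3];
- the use of kernel convexity for Volterra equations [6];
- the comparison of a maximizer with its own time shifts, which underlies Zames–Falb multipliers [14] and is applied to games in [2].

Building a nonlinearity around a prescribed periodic orbit, as we do for (I) and (II), is a known technique in absolute stability theory [4, 9] and in games [2].

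**Remark 1.** Replacing $\beta Q$ in (1) by $\gamma\beta Q$, for a fixed $\gamma>0$, does not remove the counterexamples. One only has to multiply $H$ by $\gamma$.

**Remark 2.** We do not classify continuous non-convex kernels. Some smooth ones fail (see the remark in Section 5.3). Also, for convex kernels we prove convergence of the scaled queues to the set of optimal multipliers. For the exponential kernel, [10] proves convergence to a single multiplier.

### 1.4 Layout of the rest of the paper

Section 2 fixes notation. Section 3 studies the dynamic system. Section 4 transfers the positive results to stochastic networks. Section 5 contains the counterexamples for the sliding-window algorithm.

## 2 Basic Notation

We write $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, $\rho(x,A)$ for the distance to a set, and $\xi^+=\max\{\xi,0\}$. Vector inequalities are componentwise. The letters $c,C$ denote positive constants.

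A *kernel* is a bounded, non-increasing, right-continuous function $\kappa\ge0$ on $[0,\infty)$ with integral 1. We put $\kappa_0=\kappa(0)$ and $\nu=-d\kappa$, a measure on $(0,\infty)$ of mass $\kappa_0$. For bounded measurable $f$,

$$(\kappa*f)(t)=\int_0^\infty\kappa(s)f(t-s)\,ds=\int\nu(ds)\int_{t-s}^tf.$$

Hence $\kappa*f$ is Lipschitz, and

$$(\kappa*f)'(t)=\int[f(t)-f(t-s)]\,\nu(ds)\quad\text{a.e.}\tag{3}$$

## 3 The Dynamic System with a General Kernel

### 3.1 Optimization Problem

Let $V\subseteq B\subset R^N$ be convex and compact. Let $H$ be concave and continuously differentiable on an open convex set containing $B$. Fix a set $\mathcal N^p$ of "queue" coordinates, and let $P$ be the projection that sets all other coordinates to zero. The problem is

$$\max\{H(v):\ v\in V,\ Pv\le0\}.$$

We call it *non-degenerate* if

$$\text{some }v^{(1)}\in V\text{ has }v^{(1)}_n<0\text{ for all }n\in\mathcal N^p.\tag{4}$$

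Let $H^*$ be the optimal value, let $V^*$ and $Q^*$ be the primal and dual optimal sets, and put $\sigma(z)=\max_{v\in V}z\cdot v$. Under (4), $(x,q)\in V^*\times Q^*$ if and only if

$$x\in V,\quad Px\le0,\quad q=Pq\ge0,\quad q\cdot x=0,\quad \sigma(\nabla H(x)-q)=(\nabla H(x)-q)\cdot x.\tag{5}$$

### 3.2 Dynamic System Definition

A *$\kappa$-trajectory* on an interval $I$ consists of a measurable function $v:(-\infty,\sup I)\to B$ and a Lipschitz function $q=Pq\ge0$ on $I$. With the notation

$$x=\kappa*v,\qquad w=\nabla H(x),\qquad z=w-q,\qquad \ell=q'-Pv,$$

we require, for almost all $t\in I$,

$$v(t)\in V,\qquad z(t)\cdot v(t)=\sigma(z(t)),\qquad \ell(t)\ge0,\qquad q(t)\cdot\ell(t)=0.\tag{6}$$

The values of $v$ before $I$ form the initial history. The last two conditions say that $q$ is reflected at zero, and they imply $\|q'\|\le\|v\|$ a.e. For $\kappa(s)=e^{-s}$ we recover the GPD-trajectories of [10, Sections 3.2 and 3.8.1].

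We say that *attraction holds* if, for all $R,\epsilon>0$, there is $S$ with the following property. Every $\kappa$-trajectory on an interval $[0,T]$ with $\|q(0)\|\le R$ satisfies

$$\rho\big((x(t),q(t)),V^*\times Q^*\big)\le\epsilon\qquad\text{for }S\le t\le T.$$

### 3.3 Attraction and Its Failure

**Theorem 1.** *Assume (4). Attraction holds in each of the following cases.*

*(i) The kernel $\kappa$ is convex and Lipschitz.*

*(ii) The kernel is arbitrary, $\mathcal N^p=\emptyset$, and $\nabla H$ is Lipschitz.*

**Theorem 2.** *Let $\kappa$ be a kernel with a discontinuity in $(0,\infty)$. There is a non-degenerate problem with a periodic $\kappa$-trajectory whose mean control $\bar v$ satisfies $H(\bar v)<H^*$. The set $V$ is the rate region of a single-mode network with two queues and real-valued traffic amounts. The utility depends only on the commodities and has a Lipschitz gradient.*

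Attraction fails in this problem. Otherwise the periodic function $x$ would lie in the convex set $V^*$, and so would its mean $\bar v$. The two theorems therefore give an exact criterion for windows with a convex profile.

**Corollary 1.** *Suppose the kernel $\kappa$ is convex and Lipschitz on $[0,1)$ and vanishes on $[1,\infty)$. Then attraction holds in every non-degenerate problem if and only if $\kappa(1-)=0$.*

### 3.4 Preliminary Observations

Call a $\kappa$-trajectory *ancient* if $I=(-\infty,0]$ and $q$ is bounded.

**Lemma 1.** *Assume (4). Attraction holds if every ancient trajectory has $(x(0),q(0))\in V^*\times Q^*$.*

**Proof.** By (6),
$$q\cdot q'=q\cdot v\le q\cdot v^{(1)}+C\le-c\|q\|+C.$$
So $\|q(t)\|\le\max\{R,C/c\}$ whenever $\|q(0)\|\le R$.

If attraction fails, there are such trajectories and times $t_i\to\infty$ at which the distance exceeds $\epsilon$. Shift $t_i$ to 0. Along a subsequence, $x$ and $q$ converge uniformly on compact sets, and $v$ and $q'$ converge weak\*.

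The relation $x=\kappa*v$ and the convex constraints $v\in V$, $\ell\ge0$ pass to the limit. So do the identities $\int z\cdot v=\int\sigma(z)$ and $\int q\cdot\ell=0$ over bounded intervals. The limit is an ancient trajectory with $(x(0),q(0))\notin V^*\times Q^*$. ∎

### 3.5 Proof of Theorem 1(i)

Fix an ancient trajectory. The measure $\nu$ now has a bounded non-increasing density $\psi=-\kappa'$. By convexity, $\psi>0$ wherever $\kappa>0$. Define

$$\Gamma(t,\tau)=\sigma(z(t))-w(t)\cdot v(\tau)+q(t)\cdot q'(\tau).$$

This measures how much worse the control used at time $\tau$ is than the best control at time $t$. Indeed, by (6),

$$\Gamma(t,\tau)=[\sigma(z(t))-z(t)\cdot v(\tau)]+q(t)\cdot\ell(\tau)\ge0,\qquad\Gamma(\tau,\tau)=0,\tag{7}$$

for almost all $\tau$ and all $t$. Put

$$E(t)=\int_0^\infty\psi(s)\Gamma(t,t-s)\,ds,\qquad L=E+\tfrac12\,\kappa*\|q'\|^2,\qquad y=\kappa*q'.$$

The functions $E$ and $L$ are non-negative, bounded and continuous.

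**Lemma 2.** *In the sense of distributions,*
$$L'(t)\le-\tfrac12\int_0^\infty\psi(s)\,\|q'(t)-q'(t-s)\|^2\,ds.$$

**Proof.** Since $H$ is only $C^1$, we use finite differences. As $\psi$ is non-increasing and $\Gamma\ge0$,

$$E(t-\delta)=\int_\delta^\infty\psi(s-\delta)\Gamma(t-\delta,t-s)\,ds\ge\int_0^\infty\psi(s)\Gamma(t-\delta,t-s)\,ds-o(\delta).$$

The error is the integral over $(0,\delta)$. It is $o(\delta)$ uniformly in $t$, because $\Gamma(\tau,\tau)=0$ and $w,q$ are uniformly continuous.

Write $\Delta w=w(t)-w(t-\delta)$, and similarly $\Delta q$. For almost all $t$ we have $\Gamma(t,t)-\Gamma(t-\delta,t)\le0$ by (7). Subtracting this non-positive quantity gives

$$\Gamma(t,\tau)-\Gamma(t-\delta,\tau)\le\Delta w\cdot(v(t)-v(\tau))-\Delta q\cdot(q'(t)-q'(\tau)).$$

Together with (3), this yields

$$E(t)-E(t-\delta)\le\Delta w\cdot x'(t)-\Delta q\cdot y'(t)+o(\delta).\tag{8}$$

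Multiply (8) by a smooth function $\phi(t)\ge0$ with compact support in $(-\infty,0)$. Integrate over $t$ and over $\delta\in(0,\eta)$. After the substitution $t\to t+\delta$, the term containing $\Delta w$ equals, up to $o(\eta^2)$,

$$\int\phi(t)\int_0^\eta(w(t+\delta)-w(t))\cdot x'(t+\delta)\,d\delta\,dt.$$

The inner integral is
$$H(x(t+\eta))-H(x(t))-w(t)\cdot(x(t+\eta)-x(t)),$$
which is non-positive by concavity. Dividing by $\eta^2/2$ and letting $\eta\downarrow0$, we obtain $E'\le-q'\cdot y'$.

Finally, (3) gives

$$q'\cdot y'=\tfrac12(\kappa*\|q'\|^2)'+\tfrac12\int\psi(s)\|q'(t)-q'(t-s)\|^2\,ds.\qquad∎$$

**Lemma 3.** *We have $L\equiv0$.*

**Proof.** Let $n(s)$ be the $L^2(-\infty,0)$ norm of $q'-q'(\cdot-s)$. Since $L$ is bounded, Lemma 2 gives $\int\psi n^2<\infty$. So $n$ is integrable near 0. The triangle inequality gives $n(s)\le jn(s/j)$ for every positive integer $j$, so $n$ is integrable on every interval $[0,A]$.

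Averaging over $s\in[0,A]$ shows that $q'-[q-q(\cdot-A)]/A$ belongs to $L^2(-\infty,0)$. Hence

$$\limsup_{T\to\infty}\frac1T\int_{-T}^0\|q'\|^2\le\big(2\sup\|q\|/A\big)^2.$$

Since $A$ is arbitrary, the time average of $\|q'\|^2$ tends to zero. The same then holds for $\kappa*\|q'\|^2$.

Subtracting $\Gamma(t,t)=0$ from $\Gamma(t,t-s)$ and using (3), we get

$$E=w\cdot x'-q\cdot y'=(H(x)-q\cdot y)'+q'\cdot y.$$

Thus the average of $E$ over $[-T,0]$ tends to zero as well, and so does that of $L$. A non-negative, non-increasing function with this property vanishes. ∎

By Lemma 3, $q'=0$ a.e. Then (6) gives $Pv\le0$ and $q\cdot v=0$ a.e., so $Px\le0$ and $q\cdot x=0$. Moreover, $E(0)=0$ implies $\Gamma(0,-s)=0$ for almost all $s$ with $\kappa(s)>0$. Averaging with weight $\kappa$ gives
$$\sigma(z(0))=w(0)\cdot x(0)=z(0)\cdot x(0).$$
So (5) holds at time 0, and Lemma 1 applies. ∎

### 3.6 Proof of Theorem 1(ii)

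Here $q=0$. On an ancient trajectory, (3) and (6) give

$$\frac d{dt}H(x(t))=\kappa_0\,w(t)\cdot(v(t)-m(t))\ge0,\qquad m(t)=\kappa_0^{-1}\int v(t-s)\,\nu(ds)\in V.$$

It suffices to show that $H_-=\lim_{t\to-\infty}H(x(t))$ equals $H^*$. Take a limit of shifts towards $-\infty$, as in Lemma 1. This gives an ancient trajectory with $H(x)\equiv H_-$. On it, both $v(t)$ and $m(t)$ maximize $w(t)\cdot v$ over $V$, for almost all $t$.

If $u$ is any maximizer at time $t$, the function $\tau\mapsto\sigma(w(\tau))-w(\tau)\cdot u$ has a minimum at $t$. So, wherever the Lipschitz functions $w$ and $\sigma(w)$ are differentiable, $w'\cdot v=w'\cdot m$. That is, $w'\cdot x'=0$.

For nearby points, a concave function with Lipschitz gradient satisfies the standard inequality $\|\Delta w\|^2\le-C\,\Delta w\cdot\Delta x$. Hence $w'=0$ a.e., and $w$ is constant. Then $x(t)$ is an average of maximizers of $w\cdot v$, so (5) holds and $H_-=H^*$. ∎

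### 3.7 Proof of Theorem 2

If $(v(t),q(t))$ is a trajectory for $\kappa$ and $H$, then $(v(at),q(at)/a)$ is a trajectory for $a\kappa(a\,\cdot)$ and $H/a$. We may therefore assume $J=\nu(\{1\})>0$.

The network will have $n$ users and a smoothed max-min utility, and the role of the worst-off user will rotate. The following lemma provides the rate profile.

**Lemma 4.** *There exist $h>0$, $n\ge5$, $\alpha\in(0,1/16]$ with $n\alpha\in2\pi Z$, and numbers $m_k$, $k\in Z_n$, such that*

$$m_0=0,\qquad m_{\pm1}=\alpha\pm(1-\cos\alpha)\tan(\alpha/2),\qquad m_k\ge4\alpha\ \text{ otherwise},$$

*and the following holds. Let $F(t)=m_k+\sin k\alpha$ on $[kh,(k+1)h)$, and $G=\kappa*F$. Then, for $t\in[0,h]$,*

$$G(t)-G(t-h)\ge\tfrac J5(h-t),\quad G(t)-G(t+h)\ge\tfrac J5t,\quad G(t)>G(t-kh)\ \text{ for }k\ne0,\pm1\text{ in }Z_n.\tag{9}$$

**Proof.** *Choice of parameters.* Put $M=4\kappa_0/J\ge4$. Choose a rational $\delta\in(0,1/4)$ such that the set $\big((0,2\delta]\cup[1-2\delta,1+2\delta]\big)\setminus\{1\}$ has $\nu$-measure at most $J/(800M)$. In particular, $\kappa(\delta)\ge\kappa_0/2$.

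Let $\theta(\omega)=\int\sin(\omega s)\,\nu(ds)$. By dominated convergence,
$$\frac1\Omega\int_0^\Omega(1+\sin\omega)\,\theta(\omega)\,d\omega\to J/2\qquad\text{as }\Omega\to\infty.$$
So we can fix $\omega\ge8/\delta$ with $2\pi/\omega$ rational and $\theta=\theta(\omega)>J/3$.

Next fix a multiple $T\ge4$ of $2\pi/\omega$ such that
$$\nu([T-2,\infty))\le\frac J{800M},\qquad 8M\int_{T-2}^\infty\kappa\le2\kappa_0\delta.$$
Finally, take $h$ small, with $1,\delta,T$ all multiples of $h$. Put $n=T/h$ and $\alpha=\omega h$.

For $y\in[1/4,M]$, define $T$-periodic functions, zero elsewhere in the period, by

$$F_1=8M\text{ on }[-\delta,-h);\qquad F_2=y\text{ on }[-1,-1+h),\quad F_2=M\text{ on }[-1+h,-1+\delta).$$

For $k\ne0,\pm1$, let $m_k=\max\{4\alpha,(F_1+F_2)(kh)\}$. Then $|F-F_1-F_2-\sin\omega t|\le5\alpha$.

*Behavior on $[-\delta,\delta]$.* By (3), for almost all $t$ in this interval,

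$$G'(t)=\kappa_0F_1(t)-JF_2(t-1)+\Big[\kappa_0\sin\omega t-\int\sin\omega(t-s)\,\nu(ds)\Big]+e(t),$$

where $|e|\le J/50+10\kappa_0\alpha$. The bracket is at most $2\kappa_0$ in absolute value. On $[-h,h]$ it is within $2\kappa_0\alpha$ of $\theta$. Hence, for small $h$,

$$G'\ge\kappa_0\text{ on }[-\delta,-h],\qquad G'\ge\tfrac{3J}{10}\text{ on }[-h,0],$$
$$|G'-(\theta-Jy)|\le\tfrac J{30}\text{ on }[0,h],\qquad G'\le-\kappa_0\text{ on }[h,\delta].$$

The difference $G(h)-G(0)$ is positive for $y=1/4$ and negative for $y=M$. Choose $y$ so that it vanishes. Then $|G'|\le J/15$ on $[0,h]$. The first two inequalities in (9) follow by integration. The third follows by monotonicity when $t-kh\in[-\delta,\delta]$ modulo $T$.

*Behavior on $[\delta,T-\delta]$.* Let $G_b=\kappa*(F_1+F_2)$. Then
$$|G-G_b|\le2\kappa_0/\omega+5\alpha\le\kappa_0\delta/4+5\alpha.$$
By (3), $G_b$ is non-increasing on $[0,T-1]$, and $G_b'\le-JM=-4\kappa_0$ on $[h,\delta]$. On $[-1,-\delta]$ we have $G_b\le\kappa_0M\delta+2\kappa_0\delta$, whereas
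$$G_b(0)\ge8M(\delta-h)\kappa(\delta)\ge2\kappa_0M\delta.$$
Thus $G_b\le G_b(0)-2\kappa_0\delta$ on all of $[\delta,T-\delta]$. For small $h$, it follows that $G<\min_{[0,h]}G$ there. ∎

**The network.** There are users $j\in Z_n$ and two queues, each served at rate $a$, where $a^2=2\tan(\alpha/2)/h$. Let $D(k)=a(\cos k\alpha,\sin k\alpha)$, and let $\bar F$ be the mean of $F$. The controls are as follows.

- Control $k\in Z_n$ gives user $j$ the amount $C-F((k-j)h)$ and admits $a+D_i(k)$ units to queue $i$.
- Control $*$ gives every user $C-\bar F+\eta$ and admits $a$ units to each queue.
- An idle control gives and admits nothing, so (4) holds.

Service may also be switched off, but this only lowers the index $z\cdot v$ of a control. A further commodity $x_a$ counts the admitted traffic. With $\lambda$ ranging over probability vectors, let

$$H(x)=\min_\lambda\Big\{\sum_j\lambda_jx_j+\frac\epsilon2\|\lambda\|^2\Big\}+c_0x_a.$$

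This function is concave. Its gradient in the user coordinates is the minimizing $\lambda$, which is Lipschitz in $x$. Moreover, $\lambda_j=0$ whenever $x_j\ge\min_ix_i+\epsilon$.

**The trajectory.** Use control $k$ on $[kh,(k+1)h)$, so that $x_j(t)=C-G(t-jh)$. Let $q=(c_0,c_0)+\tilde q$, where
$$\tilde q(t)=a\big(t-h/2,\,-(h/2)\cot(\alpha/2)\big)\quad\text{on }[0,h],$$
and $\tilde q(t+h)$ is $\tilde q(t)$ rotated by $\alpha$. This function is continuous and periodic, and its derivative is $D(k)$ on step $k$. Take $c_0$ large enough that $q>0$.

By symmetry, it remains to show that control 0 has the largest index on $[0,h]$. On this interval,
$$-\tilde q(t)\cdot D(k)=\sin k\alpha-\tau(t)\cos k\alpha,\qquad\tau(t)=(2t/h-1)\tan(\alpha/2).$$
If $\lambda$ is concentrated on user 0, the lead of control 0 over control $k$ is therefore

$$\gamma_k(t)=m_k-\tau(t)(1-\cos k\alpha).$$

We have $\gamma_k\ge2\alpha$ for $k\ne0,\pm1$. Also $\gamma_{\pm1}>0$ and $\gamma_1(h)=\gamma_{-1}(0)=\alpha$.

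Let $t\in[h/2,h]$. For small $\epsilon$, (9) shows that $\lambda$ is supported on users 0 and 1. The case $\lambda_1=0$ has just been treated. If $\lambda_1>0$, then

$$1-2\lambda_1=\frac{x_1-x_0}\epsilon\ge\frac{J(h-t)}{5\epsilon},\qquad\text{so that}\quad h-t\le5\epsilon/J.$$

Replacing $\tilde q(t)$ by $\tilde q(h)$ changes each lead by at most $2a^2(h-t)$. After this replacement, the lead over control $k$ is

$$(1-\lambda_1)\gamma_k(h)+\lambda_1(\gamma_{k-1}(0)-\alpha).$$

For $k=1$ this equals $(1-2\lambda_1)\alpha$, which is at least $2a^2(h-t)$ for small $\epsilon$. For $k\ne0,1$ it is positive at $\lambda_1=0$. It is also positive at $\lambda_1=1/2$, since one of $k,k-1$ differs from $0,\pm1$. It is thus bounded away from zero on $[0,1/2]$, and exceeds the replacement error for small $\epsilon$.

For $t\in[0,h/2]$ the same argument applies with user $-1$, the vector $\tilde q(0)$, and the lead $(1-\lambda_{-1})\gamma_k(0)+\lambda_{-1}(\gamma_{k+1}(h)-\alpha)$.

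The index of $*$ equals $\eta$ plus the mean index of the controls $k\in Z_n$. That mean is strictly below their maximum at all times, so $*$ loses for small $\eta>0$. The idle control loses for large $C$. We have thus constructed a $\kappa$-trajectory. Control $*$ is feasible and has utility $H(\bar v)+\eta$. ∎

## 4 Asymptotic Optimality in a Queueing Network

### 4.1 The Model and the Result

We use the model of [10, Section 4.1]. The mode $m(t)$ is a finite irreducible Markov chain with stationary law $\pi$, and mode $m$ offers a finite control set $K(m)$. Control $k$ acts as follows:

1. It produces the commodity vector $b(k)$.
2. It serves $\min\{Q_n,\mu_n(k)\}$ customers at each node $n$. They move independently to node $j$ with probability $p_{nj}(k)$, or else leave.
3. It adds $\lambda_n(k)$ new customers to node $n$.

Each $K(m)$ is closed under replacing any of the $\mu_n(k)$ by zero.

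Let $\bar b(k)$ consist of $b(k)$ and the nominal drifts $\lambda_n(k)-\mu_n(k)+\sum_j\mu_j(k)p_{jn}(k)$. Let $V_m$ be the convex hull of $\{\bar b(k):k\in K(m)\}$. The rate region is $V=\sum_m\pi_mV_m$. The utility $H$ depends only on the commodities. It is concave and $C^1$ on an open convex set containing all the $b(k)$.

The algorithm is (1)–(2), with any non-anticipating tie-breaking. An initial state consists of $Q(0)$, $m(0)$ and arbitrary past controls. Put $u(T)=T^{-1}\sum_{0\le t<T}b(k(t))$, and let $V_u^*$ be the projection of $V^*$ on the commodity coordinates.

**Theorem 3.** *Assume (4).*

*(i) For every kernel, every $\beta\le1$ and every initial state, $\mathbb E\|Q(T)\|^2=O(T)$ and*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|\le C/\beta,$$
*where $C$ depends only on the network and $H$.*

*(ii) In either case of Theorem 1,*
$$\lim_{\beta\downarrow0}\ \sup_{\text{initial states}}\ \limsup_{T\to\infty}\ \mathbb E\,\rho(u(T),V_u^*)=0.$$

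### 4.2 Proof of Theorem 3

Let $Y(t)=(b(k(t)),\,Q(t+1)-Q(t))$. Let $\bar Y(t)$ be its conditional mean given the past, $m(t)$ and $k(t)$. Put $Z(t)=(\nabla H(X(t)),-\beta Q(t))$.

The vector $\bar Y(t)$ is $\bar b(k(t))$ with each $\mu_n$ reduced to $\min\{\mu_n,Q_n\}$. It lies in $V_{m(t)}$, because $\bar b$ is affine in $\mu$ and service can be switched off. The reduction lowers the index by at most $\beta\sum_n(\mu_n-Q_n)^+Q_n$. So

$$Z(t)\cdot\bar Y(t)\ge\max_{v\in V_{m(t)}}Z(t)\cdot v-C\beta.\tag{10}$$

*Proof of (i).* Write $v^{(1)}=\sum\pi_mv_m$ with $v_m\in V_m$. By (10),
$$Q(t)\cdot P\bar Y(t)\le Q(t)\cdot Pv_{m(t)}+C/\beta.$$
Choose $n_0$ so that, from any initial mode, the expected average of $v_{m(t)}$ over $n_0$ slots has strictly negative queue coordinates. Queue increments are bounded, so

$$\mathbb E\|Q(t+n_0)\|^2-\mathbb E\|Q(t)\|^2\le-c\,\mathbb E\|Q(t)\|+C/\beta.$$

Summing over $t$ proves both claims.

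*Proof of (ii).* Pad the past commodity vectors with zeros to define $Y(t)$ for $t<0$. Let $B$ be the convex hull of all possible values of $Y$. Fix $R$ and $\epsilon$, and take $S$ from the definition of attraction. We claim that for small $\beta$, uniformly over states with $\beta\|Q(0)\|\le R$ and over tie-breaking rules,

$$\mathbb P\{\rho(X(\lceil S/\beta\rceil),V_u^*)>2\epsilon\}\le\epsilon.\tag{11}$$

Suppose this fails along a sequence $\beta\downarrow0$. On the time scale $\tau=\beta t\in[0,S+1]$, the martingale $\beta\sum(Y-\bar Y)$ tends to zero and the scaled occupation time of mode $m$ tends to $\pi_m\tau$, uniformly in probability. So we can select sample paths in the event in (11) along which both convergences hold.

Along a subsequence, $Y(\lfloor\tau/\beta\rfloor)$ has a weak\* limit $v$. On $[0,S+1]$, the scaled queue lengths converge uniformly to some $q\ge0$ with $q'=Pv$, and the scaled $X$ converges uniformly to the commodity part of $\kappa*v$.

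On this interval the scaled $\bar Y$ has the same weak\* limit $v$. Its averages over subintervals approach $V$, so $v\in V$ a.e. Summing (10) gives $\int z\cdot v\ge\int\sigma(z)$. Thus $(v,q)$ is a $\kappa$-trajectory with $\ell=0$ that violates attraction at time $S$. This proves (11).

Apply (11) from each time $t$, and use (i) with Markov's inequality. We obtain

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\rho(X(t),V_u^*)\le2\epsilon+C(\epsilon+1/R).$$

The weights in (2) sum to one, so $u(T)-T^{-1}\sum_{t<T}X(t)\to0$. Convexity of $V_u^*$ completes the proof. ∎

## 5 Failure of the Sliding Window

In this section $\kappa=1_{[0,1)}$ and $\beta=1/W$. Lengths of time intervals are measured in units of $W$ slots.

### 5.1 The Network

There are eight users $j\in Z_8$ and four queues $i=0,1,2,3$. Each queue serves one customer per slot, and there is no routing. Let

$$(a_0,\dots,a_7)=(20,15,12,12,14,18,21,0).$$

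Let $D_i(k)=1$ if $i-k\in\{0,1,2,3\}$ modulo 8, and $D_i(k)=-1$ otherwise. The controls are as follows.

- *Ring control* $k\in Z_8$ gives user $j$ the amount $a_{k-j}$ and admits $1+D_i(k)$ customers to queue $i$.
- Control $*$ gives every user 16 and admits one customer to each queue.
- An idle control gives and admits nothing, so (4) holds.

A variant with service switched off can be chosen only if the queues concerned are empty. It then acts like the original control, so we ignore these variants.

A ninth commodity $x_a$ counts admitted customers. The utility is $H=\sum_jU(x_j)+2x_a$, where

$$U'=\frac1{32}+\frac\varphi2,\qquad\varphi(x)=\min\big\{1,\,[0.048+100(10.395-x)]^+\big\}.$$

Thus $U$ is increasing and concave, with a rounded corner near 10.39.

We have $U(x)\le U(16)+(x-16)/32$. The users receive 128 in total under $*$, and at most 112 otherwise. Feasibility limits the admission rate to 4. Hence $*$ is optimal and $H^*=8U(16)+8$. If $f(T)$ is the fraction of the first $T$ slots in which $*$ is used, the same facts give

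$$H(u(T))\le H^*-\tfrac12(1-f(T))+\frac2T\sum_iQ_i(T).\tag{12}$$

Put
$$d=0.505,\qquad\tilde q=\beta Q-(2,2,2,2),\qquad q^\circ(s)=d\,(1,0,-1,-2)+s\,(1,1,1,1).$$
Let $\mathcal S(\eta)$ be the set of states with the following properties.

- The window ends with a block of length $s_0$ in which the users received the amounts of control 0.
- That block is preceded by one of length $d'$ in which they received the amounts of control 7. Older slots are arbitrary.
- The quantities $|s_0-0.4|$, $|d'-d|$ and $\|\tilde q-q^\circ(s_0)\|$ are at most $\eta$.

### 5.2 The Result

**Theorem 4.** *(i) Consider the above network. For every $\epsilon>0$ there are $\eta>0$ and $W_0$ such that the following holds for $W\ge W_0$, any initial state in $\mathcal S(\eta)$, and any tie-breaking. The algorithm uses the ring controls in cyclic order forever, each complete run has length within $\epsilon$ of $d$, and*
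$$\limsup_{T\to\infty}H(u(T))\le H^*-1/2.$$

*(ii) There is a non-degenerate network with i.i.d. modes, four queues, and a separable, non-decreasing, concave utility with Lipschitz gradient, for which the following holds. If ties are broken by a fixed ordering of the controls, the same in every mode, then for all large $W$ and every initial state,*
$$\limsup_{T\to\infty}\mathbb EH(u(T))\le H^*-1/400.$$

Part (ii) concerns the long run only. Its proof uses events whose probability is exponentially small in $W$.

### 5.3 Proof of Theorem 4(i)

Write $\varphi_j=\varphi(X_j)$. Doubling the index in (1) and subtracting 23 gives

$$I_k=\sum_j\varphi_ja_{k-j}-2\tilde q\cdot D(k),\qquad I_*=1+16\sum_j\varphi_j,\qquad I_{\rm idle}=2\sum_i\tilde q_i-7.$$

In the *nominal cycle*, each ring control is used for a phase of length $d$, and $\tilde q=q^\circ(s)$ at time $s$ of phase 0. Throughout this cycle $|\tilde q_i|\le1.01$. So no queue is empty, and $I_{\rm idle}<2$. The remaining indices are cyclically symmetric, so it suffices to examine phase 0.

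**Lemma 5.** *In phase 0 of the nominal cycle, $I_0$ is strictly the largest index, except that $I_0=I_7$ at $s=0$ and $I_0=I_1$ at $s=d$.*

**Proof.** If the preceding phase has length $d'$ and the one before it fills the rest of the window, then

$$X_j(s)=s\,a_{-j}+\min\{d',1-s\}\,a_{-1-j}+(1-d'-s)^+a_{-2-j}.\tag{13}$$

For $j=2,\dots,6$ this is at least 12, so $\varphi_j=0$. For $d'=d$, the other averages are:

| | $X_7$ | $X_0$ | $X_1$ |
|---|---|---|---|
| $s\le0.495$ | $10.1+15s$ | $10.395-s$ | $19.515-18s$ |
| $s\ge0.495$ | $20-5s$ | $20s$ | $21(1-s)$ |

Therefore $(\varphi_7,\varphi_0,\varphi_1)$ moves piecewise linearly through the five values listed below. It reaches $(0,1,0)$ before $s=0.02$ and leaves it after $s=d-0.0001$. The indices are computed with the value of $\tilde q$ shown.

| $(\varphi_7,\varphi_0,\varphi_1)$ | $\tilde q$ | $I_0$ | $I_1$ | $I_2$ | $I_3$ | $I_4$ | $I_5$ | $I_6$ | $I_7$ | $I_*$ |
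|---|---|---|---|---|---|---|---|---|---|---|
| (1, 0.048, 0) | $q^\circ(0)$ | 17.98 | 16.76 | 16.616 | 16.596 | 16.652 | 17.824 | −3.032 | 17.98 | 17.768 |
| (1, 1, 0) | $q^\circ(0)$ | 37.02 | 31.04 | 28.04 | 28.02 | 29.98 | 34.96 | 16.96 | 17.98 | 33 |
| (0, 1, 0) | $q^\circ(0)$ | 22.02 | 19.04 | 16.04 | 14.02 | 11.98 | 13.96 | 16.96 | −2.02 | 17 |
| (0, 1, 0) | $q^\circ(d)$ | 17.98 | 17.02 | 16.04 | 16.04 | 16.02 | 15.98 | 16.96 | −4.04 | 17 |
| (0, 1, 0.048) | $q^\circ(d)$ | 17.98 | 17.98 | 16.76 | 16.616 | 16.596 | 16.652 | 17.824 | −3.032 | 17.768 |

The first and last rows are exact at $s=0$ and $s=d$. The queue term changes each index difference at rate at most 16. So at the interior breakpoints the differences are within 0.32 of those in the middle rows, where $I_0$ leads by at least 0.96. All indices are affine between breakpoints. ∎

Now consider the actual algorithm. Let $d+\delta_k$ be the length of phase $k$. Let $e_k$ be the deviation of $\tilde q$ from its nominal value at the start of that phase. Put $n_k=(D(k)-D(k+1))/2$, which is a coordinate vector up to sign, and put $\alpha=1/10500$.

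**Lemma 6.** *There is $\eta_0>0$ such that, for large $W$, the following holds. If $|\delta_{k-1}|,|\delta_{k-2}|,\|e_k\|\le\eta_0$, then phase $k$ is followed by phase $k+1$, and*

$$e_{k+1}=e_k+\delta_kD(k),\qquad\delta_k=-\alpha\,n_k\cdot e_{k+1}+\xi_k,\qquad|\xi_k|\le2/W.\tag{14}$$

**Proof.** Take $k=0$. While control 0 is used, (13) holds exactly with $d'=d+\delta_{-1}$, and $\tilde q=q^\circ(s)+e_0$. The indices are continuous in $(s,d',e_0)$. By Lemma 5, for small $\eta_0$ the only competitors of control 0 are control 7 near $s=0$ and control 1 near $s=d$.

Near $s=0$ we have $\varphi_7=1$, $\varphi_1=0$ and $d\varphi_0/ds=100$. So $I_0-I_7$ has slope $2000-4>0$. It is non-negative at $s=0$, because control 0 was chosen there. Hence control 7 does not return.

Near $s=d$ we have $\varphi_7=0$, $\varphi_0=1$ and $\varphi_1=0.048+2100(s-d)$. So

$$I_1-I_0=42000(s-d)+4\,n_0\cdot(\tilde q-q^\circ(d)).$$

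This function has slope 42004 and changes sign near $d$. At the first slot of phase 1 its value lies in $[0,42004/W]$, which gives (14). ∎

The same conclusion holds for the first phase from a state in $\mathcal S(\eta)$, if $\eta$ is small. Here we count $s_0$ in its length and put $e_0=\tilde q-q^\circ(s_0)$. Indeed, all user amounts lie in $[0,21]$. So, while the arbitrary older slots remain in the window, $X_0<10.1$ and $X_j>10.5$ for $j\ne0$. The weights $\varphi_j$ then have their nominal values, and afterwards (13) applies.

It remains to show that (14) is stable. First let all $\xi_k=0$, and put $g_k=n_k\cdot e_{k+1}$. We have $n_{k-4}=-n_k$, and $n_k\cdot D(l)=1$ for $k-3\le l\le k$. Therefore

$$g_k+g_{k-4}=\sum_{l=k-3}^k\delta_l=-\alpha\sum_{l=k-3}^kg_l.$$

The characteristic polynomial is $\zeta^4+1+\alpha(\zeta^4+\zeta^3+\zeta^2+\zeta)$. It does not vanish when $\zeta^4=1$, so every root satisfies

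$$\frac{\zeta^4+1}{\zeta^4-1}+\alpha\,\frac\zeta{\zeta-1}=0.$$

For $|\zeta|\ge1$, the two terms have real parts at least $0$ and $\alpha/2$, respectively. So all roots lie in the open unit disk.

Thus $g_k$ and $\delta_k$ decay geometrically. So does $e_k$, because four consecutive vectors $n_k$ form a basis. The coefficients of (14) are periodic, so with the forcing terms restored,

$$\|e_k\|+|\delta_k|\le C(\|e_0\|+1/W)$$

for as long as (14) holds. For small $\eta$ and large $W$, the right side is less than $\min\{\eta_0,\epsilon\}$. By induction, Lemma 6 applies forever. The queues stay bounded and $f(T)=0$, so (12) completes the proof. ∎

**Remark.** Smoothing the cutoff is not enough. The nominal cycle is a $\kappa$-trajectory for every kernel that equals 1 on $[0,0.998]$ and vanishes beyond 1.002. For such a kernel, the averages differ from (13) only when $|s-0.495|<0.002$, and then by at most 0.042. This does not change any $\varphi_j$.

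### 5.4 Proof of Theorem 4(ii)

We enlarge the network so that a state which is doing well can be pushed into the cycle by chance, while the cycle itself cannot be left.

**The network.** Add 32 *steering controls* $(k,\varsigma)$, with $k\in\{7,0\}$ and $\varsigma\in\{-1,1\}^4$. Such a control treats the users as ring control $k$ does. At queue $i$ it offers service to 100 customers and admits $100(1+\varsigma_i)$. It produces the amount $4+100\sum_i\varsigma_i-1000$ of commodity $x_a$.

Its index is $\sum_j\varphi_ja_{k-j}-200\,\tilde q\cdot\varsigma-4000$, which is negative near the cycle. So part (i) remains valid. The value $H^*$ and inequality (12) are also unchanged, because in every slot the amount of $x_a$ is at most 4 plus the total queue increment.

Add one more commodity, the *flag* $x_f$. Its utility is concave, has a Lipschitz derivative, vanishes on $[-1,\infty)$, and has a large slope $\Lambda$ on $(-\infty,-2]$.

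The modes are i.i.d. uniform pairs $(\xi,j)$, where $\xi\in\{-1000,0,1000\}$ and $j$ is either a steering control or "none". In mode $(\xi,j)$, control $*$ produces $\xi$ units of the flag, control $j$ produces one unit, and all other controls produce none. Modes have no other effect. Constant use of $*$ gives mean flag zero, so $H^*$ and (12) are again unchanged.

Call $(0,\text{none})$ the *neutral* mode, and call the deterministic evolution under neutral modes the *base dynamics*. The algorithm makes the same choice as the base dynamics whenever the mode is neutral or $X_f\ge-1$. Call a state (the queues and history, before the next mode is drawn) *efficient* if the base dynamics started from it at time 0 uses $*$ in at least 99% of the slots of $[1,2)$.

**Lemma 7.** *Let $\Lambda$ be a sufficiently large constant and let $W$ be large. From every efficient state, some sequence of at most $4W$ modes leads to a state from which only ring controls are used, whatever the later modes.*

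**Proof.** All modes are neutral unless specified otherwise. At time 1 the window then contains no flag.

Set $\xi=1000$ in $\lceil W/200\rceil$ slots of $[1,1.02)$ in which the base dynamics uses $*$. Set $\xi=-1000$ in equally many such slots of $[1.98,2)$. These slots exist by efficiency. We have $X_f\ge0$ on $[1,2]$, so the base dynamics is followed. On $[2.02,2.98]$ the positive amounts have left the window and the negative ones have not. Hence $X_f\le-4$ there, even if one flag unit is produced in every slot after time 2.02.

When $*$ is chosen in the base dynamics, $129\ge I_*\ge-2\tilde q\cdot D(k)$ for all $k$. Since $D(k+4)=-D(k)$ and the $n_k$ include all coordinate vectors, this implies $|\tilde q_i|\le65$. Queue increments are at most 200 per slot, so $|\tilde q_i|\le74$ at time 2.02.

Starting at that time, use modes $(0,(7,\varsigma))$ for time $d$, and then modes $(0,(0,\varsigma))$ for time 0.4. In each slot choose $\varsigma$ to move every coordinate of $\tilde q$ towards $q^\circ(0.4)$. Apart from the flag term, all indices are bounded by an absolute constant during this period. So the designated steering control is selected if $\Lambda$ is large.

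Each coordinate moves at speed at least 100. It therefore reaches its target within time 0.76 and then stays within $O(1/W)$ of it. The resulting state lies in $\mathcal S(\eta)$.

Use neutral modes for one more window. By part (i), only ring controls are chosen, so afterwards $X_f=0$. From then on the modes have no effect on the choices, and $X_f$ remains zero. ∎

For fixed $W$, the sequence in Lemma 7 has probability bounded away from zero, and no state after it is efficient. So, with probability one, efficient states occur only finitely often. In particular, the probability that the state in slot $t$ is efficient tends to zero as $t\to\infty$.

The index of $*$ is non-decreasing in $\xi$. So if $*$ is chosen when $\xi=-1000$, it is also chosen when $\xi=1000$. The flag amount in each slot thus has non-negative conditional mean, and it is bounded by 1000 in absolute value. By Azuma's inequality, $\mathbb P\{X_f(t)<-1\}\le e^{-cW}$ for every slot $t\ge W$.

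If the state in slot $t$ is not efficient and $X_f\ge-1$ during the next $2W$ slots, then $*$ is used in less than 99% of the slots $t+W,\dots,t+2W-1$. Hence, for large $W$,

$$\limsup_{T\to\infty}\mathbb Ef(T)\le0.99+2We^{-cW}\le0.995.$$

By Theorem 3(i), $\mathbb E\|Q(T)\|=o(T)$. Taking expectations in (12) gives the result. ∎
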